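# When do shortest α-dense curves attain the area bound? A dichotomy for piecewise smooth planar sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of reducing a global optimization problem to one variable along an α-dense curve grows with the length of the curve. In a planar region $D$, the shortest such curve has length $|D|/(2\alpha)$ to first order. We decide when the remainder tends to zero, for every compact connected region whose boundary is piecewise $C^2$ without cusps. If all maximal discs inscribed in $D$ have the same radius, the remainder is $O(\alpha^{1/5})$. In every other case it stays between two positive constants as $\alpha\to0$. The same dichotomy holds for closed tours and for arbitrary connected sets. The main tool is an inequality for Delaunay triangles, which shows that the excess length controls the entropy production of an unoriented eikonal equation.

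**Keywords:** α-dense curves, minimal length, non-convex sets, maximal distance minimizers, lawn mowing, eikonal equation

## 1. Introduction

We start from the global optimization problem

$$\min_{x\in D}F(x),\tag{1}$$

where $D\subset\mathbb R^2$ is compact and possibly non-convex, and $F$ is Hölder continuous. Restricting $F$ to a curve that passes near every point of $D$ gives an approximation of (1) in one variable.

**Definition 1.** A set $\Gamma$ *α-covers* $D$ if $\operatorname{dist}(x,\Gamma)\le\alpha$ for all $x\in D$, in the Euclidean norm. A curve is *α-dense* in $D$ if it lies in $D$ and α-covers it.

Ziadi, Cherruault and Mora [16] established the existence of α-dense curves of minimal length. Rahal, Ziadi and Ellaia [15] constructed α-dense curves in non-convex sets. They noted that the number of function evaluations depends on the length, and asked for shorter curves [15, Remark 4].

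We study three minimal lengths together:

- $\mathcal L_1(\alpha)$ is the infimum of the length $\mathcal H^1(\Gamma)$ over compact connected sets $\Gamma\subset\mathbb R^2$ that α-cover $D$;
- $\mathcal L_2(\alpha)$ is the infimum of the lengths of α-dense curves in $D$;
- $\mathcal L_3(\alpha)$ is the same infimum over closed curves.

Clearly $\mathcal L_1\le\mathcal L_2\le\mathcal L_3$. The first is the length of a maximal distance minimizer [4]. The third is the length of an optimal milling tour, and optimal lawn mowing tours lie between the two [2].

By the tube inequality, which goes back to Hotelling, the $r$-neighbourhood of a connected set of length $L$ has area at most $2rL+\pi r^2$. Writing $|D|$ for area, we therefore have

$$E_i(\alpha):=\mathcal L_i(\alpha)-\frac{|D|}{2\alpha}\ \ge\ -\frac{\pi\alpha}{2}.\tag{2}$$

Our question is for which $D$ the excess $E_i(\alpha)$ tends to zero.

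**Definition 2.** A compact connected set $D$ is *admissible* if it is the closure of its interior and $\partial D$ consists of finitely many disjoint, piecewise $C^2$ Jordan curves, with interior angles in $(0,2\pi)$. A closed disc in $D$ is *maximal* if no larger disc in $D$ contains it. The set $D$ has *constant thickness* if all its maximal discs have the same radius.

**Theorem 1.** *Let $D\subset\mathbb R^2$ be admissible and let $i\in\{1,2,3\}$.*

1) *For small $\alpha$ we have $E_i(\alpha)\le\frac32\mathcal H^1(\partial D)$.*
2) *If $D$ has constant thickness, then $E_i(\alpha)=O(\alpha^{1/5})$ as $\alpha\to0$.*
3) *Otherwise $\liminf_{\alpha\to0}E_i(\alpha)>0$.*

Part 1 is the usual scanning bound, in the spirit of Arkin, Fekete and Mitchell [2]. Parts 2 and 3 appear to be new. Part 3 places no restriction on the competitors, which may branch, leave $D$ or oscillate at any scale.

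Earlier asymptotic work concerns the leading order. See Mosconi and Tilli [13] for the related average-distance problem, and Alvarado et al. [1] for sets covering a Hölder curve. Exact optima are hard to obtain: Fekete et al. [8] showed that mowing even a small square is algebraically hard.

The closest rigidity results concern continuum energies. Jabin, Otto and Perthame [12] classified the zero-energy states of the Aviles–Giga model, and Goldman et al. [10] treated an unoriented version. Peletier and Veneroni [14] found that low-energy stripe patterns in a copolymer model force the domain to be tubular.

We borrow the entropies of [5, 10, 11], the kinetic argument of [12], and the idea of comparing a measure-valued solution with a smooth one [6]. Our main new step bounds the entropy production linearly by the wasted area, although length contains no term that penalizes bending.

Section 2 fixes the notation, and Section 3 proves this bound. Section 4 deduces part 3 of Theorem 1. Section 5 constructs the curves for parts 1 and 2. Examples and concluding remarks follow in Sections 6 and 7.

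## 2. Preliminaries and notation

### 2.1. Entropies

Put $n(\theta)=(\cos\theta,\sin\theta)$ and $n^\perp(\theta)=n(\theta+\pi/2)$. The angle of an outer normal is denoted by $\nu$.

An *entropy* is a smooth $\pi$-periodic map $\Phi:\mathbb R\to\mathbb R^2$ such that $\Phi'(\theta)$ is parallel to $n(\theta)$. Equivalently,

$$\Phi=h'n-h\,n^\perp,\qquad h(\theta+\pi)=-h(\theta),\tag{3}$$

where $h=-\Phi\cdot n^\perp$. We call $\Phi$ *polynomial* if $h$ is a trigonometric polynomial. Every entropy is a uniform limit of polynomial ones. In polar coordinates $(r,\theta)$, the field $\Phi(\theta)$ is divergence-free, with stream function $rh(\theta)$.

### 2.2. Unions of unit discs

Let $P\subset\mathbb R^2$ be a finite set of at least three points in general position. This means that no three points are collinear, no four are cocircular, and no circumradius or half-distance equals $1$.

Let $L$ be the length of a minimum spanning tree of $P$. We assume that its edges are shorter than $2\varepsilon$, where $\varepsilon<1/2$. Put

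$$u=\operatorname{dist}(\cdot,P),\qquad\Omega=\{u\le1\},\qquad W=2L+\pi-|\Omega|\ge0 .$$

For a Delaunay edge $e$, let $k_e$ be half its length and let $e^*$ be the part of the dual Voronoi edge in $\Omega$. We keep only the edges with $e^*\ne\emptyset$.

Let $\mathcal T$ be the set of Delaunay triangles of circumradius $R_T<1$, and let $A_T$ be the area of $T$. Each endpoint of a segment $e^*$ is either the circumcentre of a triangle of $\mathcal T$ or a *corner* of $\partial\Omega$. A corner inherits the number $k=k_e$. Set

$$K=\sum_{\text{corners}}k^3,\qquad \Psi(k)=\arcsin k+k\sqrt{1-k^2},\qquad \Psi_*(k)=2k-\tfrac23k^3 .$$

Comparing derivatives gives $\Psi_*\le\Psi\le\min(2k,\pi/2)$ on $[0,1]$.

Let $N$ be the number of edges, $Q$ the number of corners, and $\chi=|P|-N+|\mathcal T|$. Counting endpoints gives $2N=3|\mathcal T|+Q$. The next formula comes from the standard decomposition of a union of discs [7].

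**Lemma 1.** $\ |\Omega|=\sum_{\mathcal T}A_T+\sum_{\rm corners}\Psi(k)+\pi\chi$.

**Proof.** Divide the part of each Voronoi cell in $\Omega$ into circular sectors and triangles with bases $e^*$. At an endpoint of $e^*$, let $w$ be its signed distance from the midpoint of $e$, measured in the direction pointing out of $e^*$. This endpoint contributes $kw$ to the total area of the triangles, and $2\arctan(w/k)$ to their total apex angle.

At a circumcentre, the three contributions add up to area $A_T$ and angle $\pi$. A corner contributes area $k\sqrt{1-k^2}$ and angle $\pi-2\arcsin k$. The sectors therefore have total area $\pi(|P|-|\mathcal T|/2-Q/2)+\sum\arcsin k$, and the bracket equals $\chi$. ∎

## 3. Excess length and entropy production

### 3.1. An inequality for triangles

Consider a triangle with sides $2k_1,2k_2,2k_3$, in any order, area $A$ and circumradius $R\le1$. For a function $\Theta$, put

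$$S_\Theta=\Theta(k_1)+\Theta(k_2)-\Theta(k_3)-A .$$

**Lemma 2.** *We have $S_\Psi\ge0$ and*

$$S_{\Psi_*}+16000\,S_\Psi\ \ge\ \frac{(1-R)A}{9R}.$$

**Proof.** Let $\omega_i$ be the angle opposite the side $2k_i$. We may assume $\omega_2\le\omega_1$.

*Part 1. The function $\Psi$.* For $t\ge R$, define $S(t)$ like $S_\Psi$, with $\Psi(k)$ replaced by $t^2\Psi(k/t)$. Then

$$S'(t)=2t(\eta_1+\eta_2-\eta_3),\qquad \eta_i=\arcsin(k_i/t).$$

This is non-negative. Indeed, either $\eta_1+\eta_2\ge\pi/2$, or we use

$$t\sin(\eta_1+\eta_2)=k_1\cos\eta_2+k_2\cos\eta_1\ge k_1\cos\omega_2+k_2\cos\omega_1=k_3 .$$

Hence $S_\Psi\ge S(R)$.

Let $f(\omega)=\omega+\frac12\sin2\omega$. Then $\sum f(\omega_i)=\pi+A/R^2$. Also $\Psi(\sin\omega)$ equals $f(\omega)$ for $\omega\le\pi/2$, and $\pi-f(\omega)$ otherwise. Substitution gives $S(R)=0$ if $\omega_3\ge\pi/2$, and

$$S(R)=4R^2\int_{\omega_3}^{\min(\omega_3+\omega_2,\,\pi/2)}\cos^2t\,dt\qquad\text{if }\omega_3<\pi/2.\tag{4}$$

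*Part 2. The function $\Psi_*$.* Put $s=k_1+k_2+k_3$, $x=s-2k_3$, $y=s-2k_2$ and $z=s-2k_1$. The exradius opposite $\omega_3$ is $r=s\tan(\omega_3/2)$. We use the classical relations

$$A=xr,\qquad yzs=xr^2,\qquad RA=2k_1k_2k_3,\qquad r\le4R,$$

together with $x\le2k_2\le2R\min(1,\omega_2)$. Expansion shows that

$$k_3^3-k_1^3-k_2^3+3k_1k_2k_3=\tfrac14(3yzs-x^3).$$

It follows that

$$S_{\Psi_*}=(1-R)A+\tfrac12x(r-2)^2-\tfrac16x^3.\tag{5}$$

*Part 3. Combination.* If $R\le1/4$, then $r\le1$ and $x\le1/2$. So (5) gives $S_{\Psi_*}\ge\frac{11}{24}x\ge A/(9R)$.

For $R\ge1/4$ it suffices to obtain the lower bound $(1-R)A/2$. This follows from (5) unless

$$(r-2)^2+(1-R)r<x^2/3.\tag{6}$$

Assume (6). We claim that $\cos\omega_3\ge x/20$. This is clear if $\cos\omega_3\ge1/10$. Otherwise $\tan(\omega_3/2)>0.9$, and

$$x\le2\cos\tfrac{\omega_3}2\left(1-\sin\tfrac{\omega_3}2\right)<\tfrac12 .$$

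Then (6) gives $|r-2|<0.58x$, $r>1.7$ and $1-R<0.1x$. Thus $r-2R<0.78x$. Since $s=2R\sin\omega_3+x$, we obtain

$$2R\cos\omega_3=x\tan(\omega_3/2)-(r-2R)>0.12x,$$

which proves the claim.

As $\omega_2\ge x/2$, the range of integration in (4) contains $[\omega_3,\omega_3+x/20]$. Hence

$$S_\Psi\ge\tfrac14\cdot\tfrac13(x/20)^3=x^3/96000.$$

So $16000\,S_\Psi$ absorbs the last term of (5). ∎

### 3.2. Summation along the spanning tree

**Lemma 3.** *With an absolute constant $C$,*

$$\sum_{\mathcal T}\frac{(1-R_T)A_T}{R_T}\le C(W+K),\tag{7}$$

$$\sum_e\int_{e^*}(1-u)\frac{k_e^3}{u^2}\,ds\le3W+10\varepsilon L+4\pi\varepsilon^2.\tag{8}$$

**Proof.** *Part 1.* Each edge $e$ of the minimum spanning tree is a Delaunay edge, and its midpoint lies in the interior of $e^*$. Cut the graph $\bigcup e^*$ at these midpoints.

The result is a forest. Indeed, a cycle of Voronoi edges separates $P$, so it contains the dual of a tree edge. Counting vertices and edges shows that the forest has $Q+\chi-1$ components.

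Every component contains a corner, since otherwise the union of its Delaunay triangles would be bounded by tree edges alone. Root each component at a corner. Exactly $1-\chi$ corners are not roots, and in particular $\chi\le1$.

In each $T\in\mathcal T$, give the index $3$ to the side whose dual leads towards the root. For $\Theta\in\{\Psi,\Psi_*\}$ the sum of the $S_\Theta$ telescopes:

$$\sum_{\mathcal T}S_\Theta=2\sum_{\text{tree edges}}\Theta(k)+\sum_{\text{other corners}}\Theta(k)-\sum_{\text{roots}}\Theta(k)-\sum_{\mathcal T}A_T .$$

The first term is at most $2L$. Insert Lemma 1, and use $\Theta+\Psi\le\pi$ at the $1-\chi$ corners that are not roots. This gives

$$\sum_{\mathcal T}S_\Theta\le W+\sum_{\text{roots}}(\Psi-\Theta)(k).$$

Thus $\sum S_\Psi\le W$ and $\sum S_{\Psi_*}\le W+\frac23K$. Now (7) follows from Lemma 2.

*Part 2.* Put $V(t)=|\{u\le t\}|-\pi t^2$. The tube inequality gives $0\le V(t)\le2Lt$, and $V(1)=2L-W$. The derivative $V'$ is continuous, because the perimeter of $\{u\le t\}$ is continuous in $t$.

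Apply Lemma 1 and the bound $\chi\le1$ at radius $t\in[\varepsilon,1]$. Apart from finitely many $t$, two differentiations give

$$-V''(t)\ge2\sum_{\text{corners of }\{u\le t\}}(\tan\eta-\eta),\qquad\sin\eta=k/t .$$

Along a Voronoi edge we have $|du|=\cos\eta\,ds$. Also $\sin\eta-\eta\cos\eta\ge\frac13\sin^3\eta$. Integrating by parts twice, we get

$$
\begin{aligned}
\frac23\sum_e\int_{e^*\cap\{u\ge\varepsilon\}}(u-\varepsilon)(1-u)\frac{k_e^3}{u^3}\,ds
&\le-\int_\varepsilon^1(t-\varepsilon)(1-t)V''\,dt\\
&=2\int_\varepsilon^1V\,dt-(1-\varepsilon)\big(V(1)+V(\varepsilon)\big)\\
&\le W+2\varepsilon L .
\end{aligned}
$$

The part of (8) where $u\ge2\varepsilon$ is therefore at most $3W+6\varepsilon L$. The rest is at most

$$\sum_e k_e\,\mathcal H^1(e^*\cap\{u\le2\varepsilon\})\le|\{u\le2\varepsilon\}|\le4\varepsilon L+4\pi\varepsilon^2 .$$

This proves (8). ∎

### 3.3. The entropy estimate

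Below, $\|\cdot\|$ denotes the supremum norm.

**Theorem 2.** *Let $P$ be as in Section 2.2, and write $\nabla u=n(\theta)$. For every polynomial entropy $\Phi$ and every $\zeta\in C^1_c(\mathbb R^2)$,*

$$\left|\int_\Omega\Phi(\theta)\cdot\nabla\zeta-\int_{\partial\Omega}\zeta\,\Phi(\nu)\cdot n(\nu)\right|\le C_\Phi\Big[(W+K)\|\zeta\|+(W+\varepsilon L+\varepsilon^2)\|\nabla\zeta\|\Big].$$

**Proof.** In the Voronoi cell of $p$, the field $\Phi(\theta)$ has stream function $\psi_p(x)=|x-p|\,h(\arg(x-p))$. For $e=pq$, orient $e^*$ with $p$ on its left, and put $G_e=\psi_p-\psi_q$. By the divergence theorem in each cell, the expression to be estimated is $\sum_e\int_{e^*}\zeta\,dG_e$.

Let $\tau$ be the direction of $e^*$, and let $k=k_e$. Since $h$ has only odd frequencies,

$$h(\tau+\eta)-h(\tau-\eta)=\sin\eta\;M(\tau,\sin^2\eta).$$

Here $M$ is a polynomial in its second argument, it is smooth in $\tau$, and $M(\tau+\pi,\cdot)=-M(\tau,\cdot)$. Consequently $G_e=-kM(\tau,k^2/u^2)$ on $e^*$. Define

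$$Y(v)=2|v|^3\,\partial_2M(\arg v,|v|^2),\qquad v_e=k\,n(\tau).$$

The function $Y$ is odd and $C^2$. On the unit disc, $|Y(v)|\le C_\Phi|v|^3$ and $|D^2Y(v)|\le C_\Phi|v|$. Up to an additive constant on $e^*$, the function $G_e$ equals

$$\Pi_e=-\int_u^1Y(v_e/t)\,dt .$$

Now integrate $\zeta\,d\Pi_e$ by parts. Since $|\Pi_e|\le C_\Phi(1-u)k^3/u^2$, the integrals $\int\Pi_e\,d\zeta$ are controlled by (8). Corners contribute nothing, because $\Pi_e=0$ when $u=1$.

At the circumcentre of $T\in\mathcal T$, orient the three edges towards it. The vectors $v_1,v_2,v_3$ are then the rotated half-sides of $T$, taken cyclically, so their sum is zero. Let $v_3$ be the longest. For $t\ge R_T$,

$$\Big|\sum_iY(v_i/t)\Big|=\Big|Y\Big(\frac{v_1}t\Big)+Y\Big(\frac{v_2}t\Big)-Y\Big(\frac{v_1+v_2}t\Big)\Big|\le C_\Phi\frac{k_1k_2k_3}{t^3}.$$

The last step integrates $D^2Y$ over the parallelogram spanned by $v_1/t$ and $v_2/t$. As $2k_1k_2k_3=R_TA_T$, this vertex contributes at most $C_\Phi\|\zeta\|(1-R_T)A_T/R_T$. We conclude by (7). ∎

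**Theorem 3.** *Let $D$ be admissible, and suppose that $E=\liminf_{\alpha\to0}E_1(\alpha)$ is finite. There is a measurable family $(\mu_x)_{x\in D}$ of probability measures on $\mathbb R/\pi\mathbb Z$ such that*

$$\left|\int_D\langle\mu_x,\Phi\rangle\cdot\nabla\zeta\,dx-\int_{\partial D}\zeta\,\Phi(\nu)\cdot n(\nu)\,ds\right|\le C_\Phi E\,\|\zeta\|\tag{9}$$

*for all polynomial entropies $\Phi$ and all $\zeta\in C_c^1(\mathbb R^2)$. The constant $C_\Phi$ depends only on $\Phi$.*

**Proof.** Take α-covering connected sets whose excess tends to $E$ along a sequence $\alpha\to0$. Dilate by $1/\alpha$. We obtain a set $\Gamma$ that $1$-covers $D'=D/\alpha$, with $2\mathcal H^1(\Gamma)-|D'|=(2E+o(1))/\alpha$. Terms $O(1)$ below depend only on $D$.

*Part 1. An outer collar.* Let $\sigma$ be the union of the outer parallel curves of $\partial D'$ at distance $1$. At each reflex vertex, round off the corner of $\sigma$ outwards by an arc of radius $3$.

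Let $U$ be the closed region bounded by $\sigma$ that contains $D'$, and let $U^+$ be its $1$-neighbourhood. For small $\alpha$, every point of $\sigma$ is touched from outside $U$ by a disc of radius $2$. Since $\partial D$ has finite total curvature and no cusps,

$$\mathcal H^1(\sigma)=\mathcal H^1(\partial D')+O(1),\qquad|U^+|=|D'|+2\mathcal H^1(\partial D')+O(1).$$

Form $\Gamma'\subset U$ from $(\Gamma\cap U)\cup\sigma$ by adding arcs of total length $O(1)$. These join each component of $\sigma$ to $\Gamma$ and cover the bounded gaps near the vertices. Discarding $\Gamma\setminus U$ preserves connectedness, since each component of $\mathbb R^2\setminus U$ is bounded by one curve of $\sigma$.

Thus $\Gamma'$ is connected, its $1$-neighbourhood is $U^+$, and

$$W':=2\mathcal H^1(\Gamma')+\pi-|U^+|\le(2E+o(1))/\alpha .$$

*Part 2. Approximation by finite sets.* Keep $\alpha$ fixed and let $\delta\to0$. Choose a finite tree of arcs in $\Gamma'$ that $\delta/4$-covers $\Gamma'$. Subdivide it finely and perturb its vertices into general position. This gives a set $P$ at Hausdorff distance less than $\delta$ from $\Gamma'$, with $L\le\mathcal H^1(\Gamma')+\delta$ and $\varepsilon\le\delta$.

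Apply Theorem 2, rescaled, to the $(1+\delta)$-neighbourhood $\Omega$ of $P$. This set lies between $U^+$ and the $2\delta$-neighbourhood of $U^+$.

Consider a point $y+t\,n(\nu)$ with $y\in\sigma$ and $1\le t\le1+2\delta$. The exterior disc forces its nearest points in $P$ to lie within $O(\sqrt\delta)$ of $y$. So $\partial\Omega$ is a normal graph over $\partial U^+$, its normals converge uniformly, and each corner has $k=O(\sqrt\delta)$.

By the turning number formula, $2\sum\arcsin k$ differs from $\mathcal H^1(\partial\Omega)$ by a bounded amount. Hence $K\to0$ as $\delta\to0$.

Finally, $\nabla u$ converges almost everywhere to $\nabla\operatorname{dist}(\cdot,\Gamma')=:n(\theta_\alpha)$. In the limit,

$$\left|\int_{U^+}\Phi(\theta_\alpha)\cdot\nabla\zeta-\int_{\partial U^+}\zeta\,\Phi(\nu)\cdot n(\nu)\right|\le C_\Phi W'(\|\zeta\|+\|\nabla\zeta\|).$$

*Part 3. The limit $\alpha\to0$.* Apply this estimate to $\zeta(\alpha\,\cdot)$ and multiply by $\alpha$. A subsequence of the maps $x\mapsto\theta_\alpha(x/\alpha)$ generates a Young measure $(\mu_x)$ on $D$ [3]. The boundary integrals converge to the integral over $\partial D$, and (9) follows. ∎

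Taking $\zeta=1$ on $D$, with $h=\cos3\theta$ and $h=\sin3\theta$, gives a first explicit consequence.

**Corollary 1.** *There is an absolute constant $c>0$ such that, for every admissible $D$,*

$$\liminf_{\alpha\to0}E_1(\alpha)\ge c\left|\int_{\partial D}e^{3\mathrm i\nu}\,ds\right|.$$

## 4. Feasible sets with vanishing excess

In this section $D$ is admissible and $\liminf E_1(\alpha)=0$. By Theorem 3 and uniform approximation, every entropy satisfies

$$\int_D\langle\mu_x,\Phi\rangle\cdot\nabla\zeta\,dx=\int_{\partial D}\zeta\,\Phi(\nu)\cdot n(\nu)\,ds.\tag{10}$$

We show that $D$ has constant thickness. In view of (2), this proves part 3 of Theorem 1.

### 4.1. Two transport properties

**Lemma 4.** *Let $O\subset\mathbb R^2$ be open. Let $\beta\in C^1(O)$ satisfy $n(\beta)\cdot\nabla\beta=0$, and $\beta\equiv\nu \pmod \pi$ on $O\cap\partial D$. Put $q(x)=1-\mu_x(\{\beta(x)\})$. Then*

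$$\int_Dq\,\operatorname{div}(\zeta\,n(\beta))\,dx=0\qquad\text{for all }\zeta\in C_c^1(O).$$

**Proof.** Let $\lambda$ be smooth and odd, with $\lambda(t+\pi)=-\lambda(t)$ and $\int_0^{\pi/2}\lambda(t)\sin t\,dt=0$. For each constant $\beta$, the map

$$\Phi_\beta(\theta)=\int_0^{\theta-\beta}\lambda(t)\,n(\beta+t)\,dt=A(\theta-\beta)\,n(\beta)+B(\theta-\beta)\,n^\perp(\beta)$$

is an entropy that vanishes at $\theta=\beta$. Here $A(\varphi)=\int_0^\varphi\lambda\cos$ and $B(\varphi)=\int_0^\varphi\lambda\sin$.

Expand $\Phi_\beta$ in a Fourier series in $\beta$. Apply (10) to its $j$-th coefficient with the test function $\zeta e^{\mathrm ij\beta(x)}$, and sum over $j$. The boundary term vanishes. Moreover, $\nabla\beta=\kappa\,n^\perp(\beta)$ with $\kappa=\operatorname{div}n(\beta)$, and $\partial_\beta\Phi_\beta\cdot n^\perp(\beta)=A-B'$. We obtain

$$\int_D\Big\langle\mu_x,\ A\operatorname{div}(\zeta n(\beta))+B\,n^\perp(\beta)\cdot\nabla\zeta-\kappa\zeta B'\Big\rangle\,dx=0 ,$$

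where $A$, $B$ and $B'$ are evaluated at $\theta-\beta(x)$.

On $[0,\pi/2]$ choose $\lambda(t)=\delta^{-1}g(t/\delta)-c_\delta g_1(t)$. Here $g$ and $g_1$ are fixed smooth probability densities supported in $(1,2)$ and $(\pi/4,\pi/2)$, and the integral condition determines $c_\delta=O(\delta)$.

As $\delta\to0$, we have $A\to\mathbf 1_{\{\varphi\not\equiv0 \bmod \pi\}}$, $B\to0$ and $B'\to0$, pointwise and boundedly. Dominated convergence finishes the proof. ∎

In coordinates $(s,t)$ along the lines of $n(\beta)$, with Jacobian $J$, the lemma says that $\iint q\,\partial_t(J\zeta)\,ds\,dt=0$. Thus $q$ is constant along almost every such line. It vanishes on almost every line that enters $D$ through $O\cap\partial D$.

**Lemma 5.** *Let $b<\pi/2$. Suppose that $\mu_x$ is supported in $[-b,b]$ for almost all $x$ in an open set $O\subset D$. Then, for $|\xi|<b$, the function $x\mapsto\mu_x((\xi,b])$ has zero distributional derivative in $O$ in the direction $n(\xi)$.*

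**Proof.** Take $\Phi(\theta)=\int_{-b}^\theta\lambda n$, where on $[-b,b]$ the function $\lambda$ is a smooth probability density supported in $(\xi,\xi+\delta)$. Choose $\lambda$ on $(b,\pi-b)$ so that $\Phi$ extends to an entropy. On $[-b,b]$ we have $\Phi\to n(\xi)\mathbf 1_{\{\theta>\xi\}}$ boundedly as $\delta\to0$. Pass to the limit in (10). ∎

### 4.2. Identification of the limit

Let $d=\operatorname{dist}(\cdot,\partial D)$ on $D$. Let $\mathcal N$ be the compact set of pairs $(y,v)$, where $y\in\partial D$ and $v$ is an inner unit normal at $y$. At a vertex we include both one-sided normals, and at a reflex vertex the whole fan between them. Put

$$c(y,v)=\max\{t\ge0:\ y+tv\in D,\ d(y+tv)=t\}.$$

The *normal segments* $\{y+tv:0\le t\le c(y,v)\}$ cover $D$. Their far endpoints form a null set, by Fubini's theorem in normal coordinates. The far endpoints with $c>0$ are exactly the centres of the maximal discs.

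**Lemma 6.** *For almost every $x\in D$, the measure $\mu_x$ is the Dirac mass at the direction of $\nabla d(x)$.*

**Proof.** *Part 1. Smooth boundary points.* Let $y$ be interior to a $C^2$ arc, with curvature $\kappa(y)$, and let $t<c(y,v)$. Since $\kappa(y)c(y,v)\le1$, normal coordinates give a $C^1$ chart around the segment $[y,y+tv]$. By Lemma 4, $q=0$ in this chart. Countably many such charts suffice, so only the fans remain.

*Part 2. Fans.* Place a reflex vertex at the origin, with fan $\{|\arg x|\le b\}$. Since there are no cusps, $b<\pi/2$. Fix $b<b'<\pi/2$. Near the origin, the normals of the adjacent arcs lie in $[-b',b']$. By Part 1, so does the support of $\mu_x$ outside the fan.

Take $\Phi=\int_0^\theta\lambda n$, with $\lambda$ as at the start of the proof of Lemma 4. Choose $\lambda=0$ on $[0,b']$, and first positive, then negative on $(b',\pi/2)$. Then $\Phi=0$ on $[-b',b']$. Its first component is positive in all other directions modulo $\pi$, because $\cot$ is decreasing and $\int_0^{\pi/2}\lambda\sin=0$.

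Use in (10) a test function supported near the origin that equals $(r-x_1)_+^2$ on the fan, with $r$ small. It follows that $\mu_x$ is supported in $[-b',b']$ near the origin inside the fan as well.

Let $x$ be such a point of the fan, and let $|\xi|<b$. Follow the line through $x$ in the direction $-n(\xi)$. It leaves the fan through the upper edge if $\arg x>\xi$, and through the lower edge if $\arg x<\xi$. Just beyond these edges, $\mu$ is a Dirac mass close to $b$ or $-b$ respectively.

Lemma 5 now gives $\mu_x((\xi,b'])=\mathbf 1_{\{\arg x>\xi\}}$ for almost every $x$ and all rational $\xi\in(-b,b)$. So $\mu_x=\delta_{\arg x}$ near the vertex. Lemma 4, in polar coordinates, extends this along the normal segments. ∎

### 4.3. Constant thickness

**Proof of Theorem 1, part 3.** Call an interior point *critical* if it lies in the convex hull of its nearest boundary points. The critical set is closed in the interior of $D$.

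*Part 1. A non-critical point has only one nearest boundary point.* Near a non-critical point $x$, after a rotation, all directions of $\nabla d$ lie in an interval $[-b,b]$ with $b<\pi/2$.

Suppose that two normal segments end at $x$, with directions $\theta_1<\theta_2$. Choose $\theta_1<\xi<\xi'<\theta_2$. Arbitrarily near $x$, on these two segments, there are small discs in which the direction of $\nabla d$ is respectively less than $\xi$ and greater than $\xi'$.

By Lemmas 5 and 6, these inequalities persist almost everywhere on the strips through the two discs with directions $\xi$ and $\xi'$. The strips cross near $x$, which is a contradiction.

In particular $D$ has no convex vertex, since near one there are non-critical points with two nearest points. Hence $c$ has a positive lower bound.

*Part 2. The function $c$ is continuous.* By Part 1, $d$ is $C^1$ on the open set of non-critical points. The integral curves of $\nabla d$ there are straight, so a normal segment cannot end in that set. Thus every normal segment ends at a critical point, and it contains no earlier one.

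Suppose $(y_j,v_j)\to(y,v)$ and $c(y_j,v_j)\to t$. Then $d(y+tv)=t$ and $y+tv$ is critical. Therefore $c(y,v)=t$.

*Part 3. The function $c$ is constant.* The critical values of $d$ form a null set, as shown by Ferry [9]. We recall a short proof.

If $x$ is critical and $x'\in D$, some nearest point $y$ of $x$ satisfies $(y-x)\cdot(x'-x)\ge0$. So any two critical points satisfy

$$|d(x)^2-d(x')^2|\le|x-x'|^2 .$$

The critical set has zero area, because $d$ is not differentiable there. Covering it by squares of small total area proves the assertion.

It follows that $c$ is constant on each of the finitely many components of $\mathcal N$. For each value of $c$, the union of the normal segments of that length is compact. These unions are disjoint and cover the connected set $D$. Hence $c$ takes only one value, and $D$ has constant thickness. ∎

## 5. Constructing short α-dense curves

### 5.1. General admissible sets

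**Proof of Theorem 1, part 1.** Intersect $D$ with horizontal lines at spacing $2\alpha$. By averaging over translations, we may assume that the chords have total length at most $|D|/(2\alpha)$ and meet $\partial D$ transversally, away from its vertices.

The chords together with $\partial D$ form an α-covering graph in $D$, which is connected for small $\alpha$. Each boundary curve carries an even number of chord endpoints. Double every second arc between them, choosing the shorter of the two alternatives. All degrees become even, and an Euler tour has the required length. ∎

### 5.2. Covering a strip of arbitrary width

Parallel strands waste a fixed area per unit length when the width of a strip is not a multiple of their spacing. We reduce this loss by letting the strands buckle, as in the Helfrich–Hurault undulation of layered materials.

**Lemma 7.** *For all large $B$ and all $\ell\ge B$, the flat cylinder $(\mathbb R/\ell\mathbb Z)\times[0,B]$ contains a closed $1$-dense curve of length at most $\ell B/2+C(\ell B^{-1/2}+B)$, with $C$ absolute.*

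**Proof.** Write $B=2m+f$ with $m$ an integer and $0\le f<2$. Define $\eta$ by $(B-4)(1-\cos\eta)=3$, so that $\eta\asymp B^{-1/2}$.

Let $z(x)$ be a zigzag with slopes $\pm1$, range $[0,w]$ and period $2w$ dividing $\ell$, where $1/(2\eta)\le w\le1/\eta$. Put

$$\phi(x,y)=\operatorname{median}\big\{y-f,\ \ 2+(y-2)\cos\eta+z(x)\sin\eta,\ \ y\big\}.$$

This function is piecewise affine, with $|\nabla\phi|=1$ and $\partial_y\phi\ge\cos\eta$. It equals $y$ for $y\le2$, and $y-f$ for $y\ge B-2$.

Our strands are the level sets $\phi=1,3,\dots,2m-1$. They are closed graphs with slopes $0$ and $\pm\tan\eta$. On a vertical line, the middle expression is selected over a range of $\phi$ of length $f/(\sec\eta-1)$. So at most $1+f/(2\sec\eta-2)$ strands are tilted there. Their total length is therefore at most $\ell(m+f/2+\sec\eta-1)$.

It remains to repair the covering near the creases. The band $|\phi-j|\le1$ lies in $j-1\le y\le j+3$. In this range, the creases of $\phi$ project into at most six $x$-intervals of length $O(\eta)$ per period.

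Consider a point of the band whose abscissa is more than $2\eta$ from these intervals. Moving along $\pm\nabla\phi$, it reaches strand $j$ within distance $1$.

Above each of the intervals, choose a point $p$ of strand $j$. Every remaining point of the band differs from some such $p$ by $O(\eta)$ horizontally and by at most $1+O(\eta^2)$ vertically. A vertical segment of length $C\eta^2$ centred at $p$ covers all these points, if $C$ is large enough. These segments have total length $O(m\ell\eta^3)=O(\ell\eta)$.

Finally, join all strands by one vertical segment, double every added segment, and take an Euler tour. ∎

### 5.3. Sets of constant thickness

**Proof of Theorem 1, part 2.** Dilate by $1/\alpha$, and let $2a$ be the common radius of the maximal discs. Then $a\asymp1/\alpha$. There are no convex vertices, and every normal segment has length $2a$.

The level set $\{d=a\}$ consists of finitely many closed curves. Each is touched on both sides by discs of radius $a$, so its curvature satisfies $|\kappa|\le1/a$. Let one of them have length $\ell\asymp a$.

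Its normal coordinates $X(s,t)$, $|t|\le a$, have metric $J^2ds^2+dt^2$, where $J=1-\kappa(s)t$. They describe a collar of area $2a\ell$. The collars cover $D$ and overlap only in a null set.

We construct in each collar a bounded number of closed curves of total length $a\ell+O(a^{4/5})$. Choose $H\in[a^{2/5},a^{2/5}+2)$ so that $a-H$ is an even integer.

*Part 1. The zone $|t|\le H$.* Here $X$ has Lipschitz constant $\Lambda=1+H/a$. Use Lemma 7, rescaled to covering radius $1/\Lambda$, and map the curve by $X$. The image is $1$-dense in the zone and has length at most

$$\Lambda^2\ell H+O(aH^{-1/2}+H)=\ell H+O(a^{4/5}).$$

*Part 2. The zones $H\le|t|\le a$.* The closed strands $t=\pm(H+1),\pm(H+3),\dots,\pm(a-1)$ cover these two zones. Their total length is exactly $\ell(a-H)$. Joining them one by one would cost $O(a)$, so we turn them into double spirals.

Let $t_1<\dots<t_m$ be the strands of one zone, and put $w=\sqrt a$. Over $0\le s\le w$, replace the strands by the images of the segments from $(0,t_j)$ to $(w,t_{j+2})$, for $1\le j\le m-2$. Join $(0,t_{m-1})$ to $(0,t_m)$, and $(w,t_1)$ to $(w,t_2)$. The result is one closed curve.

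Add the four original arcs at $t_1,t_2,t_{m-1},t_m$ over $[0,w]$, each traversed twice. On every normal segment the gaps are still at most $2$, so the zone remains covered.

A slanted arc has length at most $\int_0^w\big(J+8/(w^2J)\big)\,ds$. On it $J\ge1-|t|/a$, and $J$ differs by at most $4/a$ from its value on the original strand. The total extra length is

$$O(w)+O\Big(\frac aw\sum_{j\le a}\frac1j\Big)=O(\sqrt a\,\log a).$$

*Part 3. Assembly.* The zones are closed, they cover the connected set $D$, and their number is bounded. Each point of a zone is joined to its curve by a path in the zone of length at most $1$. So doubled bridges of total length $O(1)$ merge all the curves into one closed curve in $D$.

Scaling back gives $E_3(\alpha)\le C\alpha a^{4/5}=O(\alpha^{1/5})$. Together with (2), this proves part 2. ∎

## 6. Examples

**Example 1.** In a convex set, the centres of the largest inscribed discs form a point or a segment. So the only admissible convex sets with vanishing excess are discs and stadiums. The discs in Problems 4 and 5 of [15] are of this kind. A non-circular ellipse is not, although it is smooth and the integral in Corollary 1 vanishes.

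**Example 2.** A sufficiently thin neighbourhood of a smooth simple arc or closed curve has constant thickness. Vanishing excess is therefore compatible with non-convexity and with the presence of a hole. An annulus between two circles has vanishing excess exactly when the circles are concentric.

**Example 3.** An admissible set with a convex vertex has arbitrarily small maximal discs, so its excess stays bounded away from zero. This covers all polygons, and the sets $D_1$ and $D_3$ of [15]. For an equilateral triangle, $e^{3\mathrm i\nu}$ is constant. Corollary 1 then shows that the perimeter bound in Theorem 1 is sharp up to an absolute factor.

## 7. Conclusion

For planar regions with piecewise $C^2$ boundary and no cusps, the area bound is attained up to a vanishing additive error exactly when the region has constant thickness. In that case double spirals with a buckled middle layer attain it. Every other such region forces a fixed positive extra length on all sufficiently dense curves and networks.

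We have not shown that $E_i(\alpha)$ converges when its lower limit is positive, and we do not claim that the exponent $1/5$ is optimal. Regions with cusps or merely Hölder boundaries, and dimensions above two, are not covered. Theorem 2 makes no assumption on a domain, so it is a natural starting point for the rough planar case.

## References

[1] Alvarado, E. G., Catalano, L., Merchán, T. and Naples, L. (2023). Asymptotics of maximum distance minimizers. arXiv:2309.08055.

[2] Arkin, E. M., Fekete, S. P. and Mitchell, J. S. B. (2000). Approximation algorithms for lawn mowing and milling. *Computational Geometry*, 17, 25–50.

[3] Ball, J. M. (1989). A version of the fundamental theorem for Young measures. *Lecture Notes in Physics*, 344, 207–215.

[4] Cherkashin, D. and Teplitskaya, Y. (2022). An overview of maximal distance minimizers problem. arXiv:2212.05607.

[5] DeSimone, A., Kohn, R. V., Müller, S. and Otto, F. (2001). A compactness result in the gradient theory of phase transitions. *Proceedings of the Royal Society of Edinburgh A*, 131, 833–844.

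[6] DiPerna, R. J. (1985). Measure-valued solutions to conservation laws. *Archive for Rational Mechanics and Analysis*, 88, 223–270.

[7] Edelsbrunner, H. (1995). The union of balls and its dual shape. *Discrete and Computational Geometry*, 13, 415–440.

[8] Fekete, S. P., Krupke, D., Perk, M., Rieck, C. and Scheffer, C. (2023). The lawn mowing problem: from algebra to algorithms. arXiv:2307.01092.

[9] Ferry, S. (1976). When ε-boundaries are manifolds. *Fundamenta Mathematicae*, 90, 199–210.

[10] Goldman, M., Merlet, B., Pegon, M. and Serfaty, S. (2024). Compactness and structure of zero-states for unoriented Aviles–Giga functionals. *Journal of the Institute of Mathematics of Jussieu*, 23.

[11] Jin, W. and Kohn, R. V. (2000). Singular perturbation and the energy of folds. *Journal of Nonlinear Science*, 10, 355–390.

[12] Jabin, P.-E., Otto, F. and Perthame, B. (2002). Line-energy Ginzburg–Landau models: zero-energy states. *Annali della Scuola Normale Superiore di Pisa* (5), 1, 187–202.

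[13] Mosconi, S. J. N. and Tilli, P. (2005). Γ-convergence for the irrigation problem. *Journal of Convex Analysis*, 12, 145–158.

[14] Peletier, M. A. and Veneroni, M. (2010). Stripe patterns in a model for block copolymers. *Mathematical Models and Methods in Applied Sciences*, 20, 843–907.

[15] Rahal, M., Ziadi, A. and Ellaia, R. (2019). Generating α-dense curves in non-convex sets to solve a class of non-smooth constrained global optimization. *Croatian Operational Research Review*, 10, 289–314.

[16] Ziadi, A., Cherruault, Y. and Mora, G. (2000). The existence of α-dense curves with minimal length in a metric space. *Kybernetes*, 29, 219–230.
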